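# Convex Surrogates for Concave Spectral Regularizers with the Fewest Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schatten-$p$ regularizer equals a minimum of convex and smooth penalties on the factors of a matrix product. For other concave penalties on the singular values, such as the log and Geman penalties, the known factored forms give up convexity. We determine when it can be kept. For a concave penalty $g$, let $p$ be the infimum of $tg'(t)/g(t)$ over the range of singular values considered. We prove that $\sum_j g(\sigma_j(X))$ has an exact *convex and smooth* surrogate with $I$ factors whenever $I>1/p$, even if $g$ has kinks. If $I<1/p$, it has no convex surrogate of any width. In particular, the known number of factors for the Schatten-$p$ norm is optimal, while no number suffices for MCP or SCAD. We also characterize the regularizers obtainable from convex penalties on the singular values of the factors, and show that this restriction can cost exponentially many factors.

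## 1 Introduction

Matrix completion and many other low rank estimation tasks are posed as
$$\min_{X\in\mathbb R^{m\times n}} f(X)+\lambda\,\Omega_g(X),\qquad \Omega_g(X)=\sum_j g(\sigma_j(X)),\tag{1}$$
with a loss $f$, a weight $\lambda>0$, and a concave function $g$. The choice $g(t)=t$ gives the nuclear norm, which shrinks large singular values as much as small ones. This bias is reduced by $t^p$ with $0<p<1$, the log penalty (Fazel, Hindi, and Boyd 2003), SCAD (Fan and Li 2001), and MCP (Zhang 2010). Lu et al. (2014) treat these penalties with one algorithm, at the price of a singular value decomposition (SVD) per iteration.

A second approach factors the unknown and penalizes each factor:
$$\min_{X_1,\dots,X_I} f(X_1\cdots X_I)+\lambda\sum_{i=1}^I\Omega_i(X_i).\tag{2}$$
If $f$ and all $\Omega_i$ are convex and smooth, so is every block subproblem of (2). Two squared Frobenius norms reproduce the nuclear norm (Srebro, Rennie, and Jaakkola 2004), and weighting the columns gives weighted nuclear norms (Iglesias, Olsson, and Valtonen Örnhag 2020). Xu, Lin, and Zha (2017), and independently Shang, Liu, and Cheng (2016), obtained convex and smooth $\Omega_i$ for $g(t)=t^p$ with $\lfloor1/p\rfloor+1$ factors.

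Later extensions use non-convex factor penalties. Fan et al. (2019) and Giampouras et al. (2020) reach small $p$ with two factors in this way. Valtonen Örnhag, Olsson, and Heyden (2018) cover every concave $g$, and Jia et al. (2021) give related bilinear forms. Kolb et al. (2026) construct many smooth variational forms and leave open the conditions under which a general regularizer has one. We study this question for convex factor penalties. Our contributions are the following.

(a) We attach an index $p$ to every concave $g$ and construct a convex and smooth surrogate with any number $I>1/p$ of factors (see Theorem 1). The index of $t^p$ is $p$.

(b) We show that fewer than $1/p$ factors never suffice. Penalties of index zero remain out of reach even for jointly convex penalties and arbitrary polynomial parameterizations (see Theorems 1 and 2).

(c) We characterize the spectral regularizers, separable or not, that arise from convex unitarily invariant factor penalties (see Theorem 3).

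(d) We deduce an exact block-convex reformulation of (1) and apply it to matrix completion (see Theorem 4).

## 2 Notations and Background

Fix $I\ge2$, $1\le d\le\min\{m,n\}$, and $B\in(0,\infty]$. Let
$$\mathcal D_B=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X\le d,\ \sigma_1(X)\le B\}.$$
The vector of the $d$ largest singular values is $\sigma(X)$. We write $\|X\|_{S_p}$ for the Schatten-$p$ norm, $|X|$ for the Frobenius norm, and $\odot$ for the entrywise product.

A *concave penalty* is a continuous concave function $g$ on $[0,\infty)$ with $g(0)=0$ and $g(t)>0$ for $t>0$. Such a function is nondecreasing. Its *index* is
$$p_B(g)=\inf_{0<t\le B}\frac{t\,g'(t)}{g(t)}\in[0,1],\tag{3}$$
where $t$ is finite and $g'$ is the left derivative. In the theory of Orlicz spaces this is known as the lower Simonenko index.

**Definition 1 (Surrogate).** Let $\mathcal L_1,\dots,\mathcal L_I$ be linear spaces of matrices of compatible sizes. Functions $\Omega_i:\mathcal L_i\to[0,\infty]$ with $\Omega_i(0)=0$ form an *$I$-factor surrogate* of $\Omega$ on $\mathcal D_B$ if
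$$\Omega(X)=\min_{X_i\in\mathcal L_i:\ X=X_1\cdots X_I}\ \sum_{i=1}^I\Omega_i(X_i)\qquad\text{for all }X\in\mathcal D_B.$$
The inner dimensions of the product are its *widths*. The surrogate is *convex* if all $\Omega_i$ are convex, and *smooth* if they are finite and continuously differentiable. It is *invariant* if each $\mathcal L_i$ is a full matrix space and each $\Omega_i$ is a finite function of the singular values.

We use the following known facts.

**Lemma 1.**

1. (Rotfel'd 1967) $\Omega_g(X+Y)\le\Omega_g(X)+\Omega_g(Y)$ for every concave penalty $g$.
2. (Hölder; Bhatia 1997) $\|Z_1\cdots Z_I\|_{S_{\alpha/I}}\le\prod_i\|Z_i\|_{S_\alpha}$ for $\alpha>0$.
3. (Ball, Carlen, and Lieb 1994) For $1<\alpha\le2$,
$$\|Z+W\|_{S_\alpha}^2+\|Z-W\|_{S_\alpha}^2\ge2\|Z\|_{S_\alpha}^2+2(\alpha-1)\|W\|_{S_\alpha}^2.$$
4. (Lewis 1995) Let $h$ be invariant under permutations and sign changes. If $h$ is convex, or convex and smooth, then so is the matrix function obtained by applying $h$ to all the singular values.
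5. (Gel'fand–Naimark; Bhatia 1997, Section III.4) For invertible $Y,Z\in\mathbb R^{d\times d}$, both $\log\sigma(YZ)-\log\sigma(Z)$ and $\log\sigma(ZY)-\log\sigma(Z)$ are convex combinations of permutations of $\log\sigma(Y)$.
6. (Hiriart-Urruty and Lemaréchal 1993, Section X.1.5) Let $F$ be continuous with $F(Z)/|Z|\to\infty$ as $|Z|\to\infty$, and let $H$ be its convex envelope. Every $Z$ is a finite convex combination $\sum_t w_tW_t$ with $H(Z)=\sum_t w_tF(W_t)$.

## 3 Unified Surrogate for Concave Spectral Regularizers

Two earlier identities are the closest to our result.

**Proposition 1 (Multi-Schatten-$p$ Norm Surrogate; Xu, Lin, and Zha 2017; Shang, Liu, and Cheng 2016).** Let $p_i>0$ and $1/p=\sum_i1/p_i$. For $X\in\mathcal D_\infty$ and widths at least $d$,
$$\frac1p\|X\|_{S_p}^p=\min_{X=X_1\cdots X_I}\sum_i\frac1{p_i}\|X_i\|_{S_{p_i}}^{p_i}.$$

**Proposition 2 (Concave Bilinear Surrogate; Valtonen Örnhag, Olsson, and Heyden 2018).** For a concave penalty $g$ and $X\in\mathcal D_\infty$,
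$$\Omega_g(X)=\min_{X=\sum_{j=1}^d u_jv_j^T}\ \sum_{j=1}^d g\Big(\frac{|u_j|^2+|v_j|^2}2\Big).$$

With $p_i=Ip>1$, the first is convex and smooth, but it applies only to powers. The second applies to every $g$, but it couples the factors and is in general non-convex. The next theorem says when generality and convexity are compatible.

**Theorem 1 (Convex and Smooth Surrogate).** Let $g$ be a concave penalty and $p=p_B(g)$.

(a) If $Ip>1$, then $\Omega_g$ has a convex and smooth $I$-factor surrogate on $\mathcal D_B$, which satisfies
$$\sum_i\Omega_i(X_i)\ge\Omega_g(X_1\cdots X_I)\qquad\text{for all }X_i\in\mathcal L_i.\tag{4}$$
The two outer factors are unrestricted, and the inner ones are block diagonal with symmetric $2\times2$ blocks. All widths equal $2kd$, where $k=O(I^3\eta^{-5})$ depends only on $I$ and $\eta=\min\{Ip-1,1\}$.

(b) If $Ip<1$, then $\Omega_g$ has no convex $I$-factor surrogate on $\mathcal D_B$, whatever the spaces $\mathcal L_i$.

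(c) If $Ip=1$ and the infimum in (3) is attained, then it has no convex and smooth one.

Thus, when (3) is positive and attained, a convex and smooth surrogate needs exactly $\lfloor1/p\rfloor+1$ factors.

The proof writes $g$ as a minimum, over a parameter $b$, of sums of two powers. Minimizing over $b$ directly would destroy convexity. Instead, we store $b$ in the *direction* that a rank-one factor takes in a two-dimensional hidden space. The product does not see a direction shared by all factors, but it shrinks when neighbors disagree. This forces them to use the same $b$. A short range of $b$ can be stored in one plane without losing convexity, and distant ranges can share a plane, so finitely many planes suffice. All proofs are in the Supplementary Material.

The obstruction at index zero persists in a much larger class of models.

**Theorem 2 (Polynomial Parameterizations).** Let $P:\mathbb R^N\to\mathbb R^{m\times n}$ be a polynomial map of degree at most $I$, and let $J:\mathbb R^N\to[0,\infty]$ be convex. Suppose that $J\ge\Omega_g\circ P$, and that every matrix of rank at most one has a preimage at which equality holds. Then $p_\infty(g)\ge1/(2I^2)$. If $g(t)=t^p$, then $I\ge1/p$.

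Together with Theorem 1, this shows that such a pair $(P,J)$ exists in some degree if and only if $p_\infty(g)>0$.

The penalties of Theorem 1 are not invariant. The next result identifies what invariant ones can do.

**Theorem 3 (Invariant Surrogates).**

(a) Let $h_1,\dots,h_I:\mathbb R_+^d\to\mathbb R_+$ be continuous, symmetric, and nondecreasing. Suppose that $t\mapsto h_i(e^{t_1},\dots,e^{t_d})$ is convex for all but at most one $i$. For $X\in\mathcal D_\infty$ and widths at least $d$,
$$\inf_{X=X_1\cdots X_I}\sum_ih_i(\sigma(X_i))=\inf_{s_i\ge0:\ s_1\odot\cdots\odot s_I=\sigma(X)}\ \sum_ih_i(s_i),$$
and either infimum is attained if the other is.

(b) Let $\phi:\mathbb R_+^d\to\mathbb R_+$ be symmetric with $\phi(0)=0$. Then $\phi\circ\sigma$ has an invariant convex (respectively, convex and smooth) $I$-factor surrogate on $\mathcal D_\infty$ if and only if
$$\psi(t)=\phi(|t_1|^I,\dots,|t_d|^I)$$
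is convex (respectively, convex and smooth). In that case, width $d$ and $\Omega_i=\frac1I\psi\circ\sigma$ work.

(c) $\Omega_g$ has an invariant convex $I$-factor surrogate on $\mathcal D_B$ if and only if $g(t^I)$ is convex on $[0,B^{1/I}]$.

Part (a) contains Proposition 1 as the case $h_i(s)=\sum_js_j^{p_i}/p_i$. Its proof adapts the standard log-majorization route to Hölder inequalities (Bhatia 1997).

For twice differentiable $g$, the condition in (c) reads $-tg''(t)/g'(t)\le1-1/I$. With $u=B/\epsilon$, direct calculation gives the following comparison.

| $g(t)$ | Convex and smooth surrogate | Invariant convex surrogate |
|---|---|---|
| $t^p$ | iff $I>1/p$ | iff $I\ge1/p$ |
| Log, $\log(1+t/\epsilon)$ | iff $I>(1+1/u)\log(1+u)$ | iff $I\ge1+u$ |
| Geman, $t/(t+\epsilon)$, $u\ge1$ | iff $I>1+u$ | none |
| Laplace, $1-e^{-t/\epsilon}$, $u\ge1$ | iff $I>(e^u-1)/u$ | none |
| $\min\{t,t^p\}$, $p<1<B$ | iff $I>1/p$ | none |
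| MCP or SCAD, $B$ in the flat part | none | none |

For the log penalty with $u=1000$, seven factors suffice, whereas invariant penalties need 1001. Some widening is unavoidable for this gain (see the remark after the proof of Theorem 3). If smoothness is not required, the widening can be confined to factors whose sizes do not depend on $m$ and $n$.

**Corollary 1 (Weighted Surrogate with Narrow Outer Factors).** Let $Ip_B(g)>1$ and $0\le w_1\le\dots\le w_d$. Then $\sum_jw_jg(\sigma_j(X))$ has a convex $(I+2)$-factor surrogate on $\mathcal D_B$ with outer factors of sizes $m\times d$ and $d\times n$.

We now return to the optimization problems.

**Theorem 4 (Equivalence).** Let $Ip_B(g)>1$, and use the surrogate of Theorem 1(a) in (2). If (1) has a solution in $\mathcal D_B$, then (2) has a solution and the two optimal values agree. The product of the factors of any solution of (2) solves (1).

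## 4 Optimization on Matrix Completion

Let $M$ be a data matrix, $W$ a binary mask, and $f(X)=\frac12|W\odot(M-X)|^2$ with $f(0)>0$. Take $g(t)=\log(1+t/\epsilon)$. Since $p_\infty(g)=0$, no convex surrogate is exact on all of $\mathcal D_\infty$.

Theorem 4, however, only needs a bound on a solution. Problem (1) is coercive, and comparison with $X=0$ shows that every solution satisfies $\lambda g(\sigma_1(X))\le f(0)$. Define $B$ by $g(B)=f(0)/\lambda$. Then
$$1/p_B(g)=(1+1/u)\log(1+u)<1+f(0)/\lambda .$$
Hence, if $d$ is at least the rank of some solution, $I=1+\lceil f(0)/\lambda\rceil$ factors give an exact reformulation. Its objective is continuously differentiable and convex in each factor. An invariant convex surrogate on the same set needs at least $e^{f(0)/\lambda}$ factors.

## 5 Conclusions

We extended the convex and smooth surrogate from the Schatten-$p$ norm to every concave penalty of positive index. No other concave penalty has one. The number of factors is optimal unless $1/p_B(g)$ is an integer and (3) is not attained, in which case it is optimal to within one. The results are theoretical and concern global minimizers. The constant $k$ is large, and we have not tried to optimize it.

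# Supplementary Material

## 6 Proofs

### Proof of Theorem 1(a)

If $B<\infty$, replace $g$ beyond $B$ by $g(B)+g'(B)(t-B)$. This line has a nonnegative intercept, so $tg'/g$ is nondecreasing along it. The new penalty dominates the old one and has index $p$ on $(0,\infty)$. We may therefore assume $B=\infty$. Put
$$\kappa=\frac\eta2,\quad \alpha=1+\kappa,\quad c=2+\frac1\kappa,\quad \beta=Ic,\quad R=\frac\beta\kappa,\quad \delta=\min\Big\{\frac{\kappa^2}{16},\frac1I\Big\},\quad \tau=1+\delta .$$
Then $\kappa\le1/2$, $c\ge4$, and $R\ge2\beta$. Let $\gamma(r)=g(r^I)$. We have
$$(1+2\kappa)g(x)\le Ixg'(x)\le Ig(x),\tag{5}$$
so $\gamma(r)/r^{1+2\kappa}$ is nondecreasing.

The first lemma is a two-power variant of the conjugacy argument in half-quadratic minimization (Geman and Reynolds 1992).

**Lemma 2.** There is a convex $C^1$ function $a:(0,\infty)\to(0,\infty)$ such that
$$\frac1R\le-\frac{b\,a'(b)}{a(b)}\le1,\qquad \gamma(r)=\min_{b>0}\big[a(b)r^\alpha+br^\beta\big].\tag{6}$$
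For $r>0$, every minimizer $b$ satisfies $a(b)r^\alpha\ge\gamma(r)/2$ and $br^\beta\ge\gamma(r)/R$.

*Proof.* Write $x=r^I$ and $y=r^{\beta-\alpha}$, and define $\chi(y)=\gamma(r)/r^\alpha$. This function is locally Lipschitz on $(0,\infty)$, with left derivative
$$\chi'(y)=\frac{\omega(x)}{(\beta-\alpha)x^c},\qquad \omega(x)=Ixg'(x)-\alpha g(x).$$
By (5), $\kappa g\le\omega\le(I-\alpha)g$, and so $Ixg'=\omega+\alpha g\le c\,\omega$. For $s>1$, the monotonicity of $g$ and $g'$ gives
$$\omega(sx)\le\omega(x)+(s-1)Ixg'(x)\le\big(1+c(s-1)\big)\omega(x)<s^c\omega(x).$$
Thus $\chi$ is strictly concave. By the bounds on $\omega$, every supergradient $b$ of $\chi$ at $y$ satisfies
$$1/R\le by/\chi(y)\le1/2.\tag{7}$$
Hence $\chi(y)/\sqrt y$ is nonincreasing, and $\chi(y)/y$ tends to $\infty$ at $0$ and to $0$ at $\infty$. By (7) and strict concavity, each $b>0$ is a supergradient at exactly one point $y(b)$.

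Let $a(b)=\max_{y>0}[\chi(y)-by]$. This function is convex. Since the maximizer is unique, it is $C^1$ with $a'(b)=-y(b)$. Moreover $\chi(y)\le a(b)+by$, with equality exactly when $y=y(b)$. Multiplying by $r^\alpha$ gives the formula for $\gamma$. The remaining claims follow from (7) and $a(b)=\chi(y(b))-by(b)$. ∎

For a nonzero matrix $Z$ with two columns $z_1,z_2$, and for $\ell\in\mathbb Z$, define
$$\theta(Z)=\frac{|z_1|^2}{|Z|^2},\qquad b_\ell(Z)=\tau^\ell\big(1+\delta\theta(Z)\big)\in[\tau^\ell,\tau^{\ell+1}],$$
$$G_\ell(Z)=a\big(b_\ell(Z)\big)\,\|Z\|_{S_\alpha}^\alpha+b_\ell(Z)\,|Z|^\beta .$$
Set $G_\ell(0)=0$. Since $\alpha\le2$, with $b=b_\ell(Z)$ we have
$$G_\ell(Z)\ge a(b)|Z|^\alpha+b|Z|^\beta\ge\gamma(|Z|).\tag{8}$$

**Lemma 3.** $G_\ell$ is convex and $C^1$, and
$$\alpha G_\ell(Z)\le\langle\nabla G_\ell(Z),Z\rangle\le\beta G_\ell(Z),\qquad |\nabla G_\ell(Z)|\,|Z|\le RG_\ell(Z).\tag{9}$$

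*Proof.* Each of the two terms has the form $A=N^\mu\varphi(\theta)$, where $(N,\mu)$ is $(\|\cdot\|_{S_\alpha},\alpha)$ or $(|\cdot|,\beta)$. In both cases $|Z|\le N(Z)\le\sqrt2|Z|$. By Lemma 2, $\varphi$ is positive, convex, and $C^1$ on $[0,1]$, with $|\varphi'|\le\delta\varphi$. The term $A$ is $C^1$ away from $0$ by Lemma 1(4). It is homogeneous of degree $\mu>1$, so it is also $C^1$ at $0$. Euler's identity gives the first part of (9).

Let dots denote derivatives at $Z\ne0$ in a direction $W$ with columns $w_1,w_2$. Put $\xi=|W|/|Z|$ and $\zeta=N(W)/N(Z)$. Then $\xi\le\sqrt2\zeta$, $\zeta\le\sqrt2\xi$, and $|\dot N|\le\zeta N$. Differentiating $\theta|Z|^2=|z_1|^2$ twice gives
$$|Z|^2\dot\theta=2(1-\theta)\langle z_1,w_1\rangle-2\theta\langle z_2,w_2\rangle,$$
$$|Z|^2\ddot\theta=2(1-\theta)|w_1|^2-2\theta|w_2|^2-4\dot\theta\langle Z,W\rangle .$$
Hence $|\dot\theta|\le2\sqrt{\theta(1-\theta)}\,\xi\le\xi$ and $|\ddot\theta|\le6\xi^2$. It follows that $|\dot A|\le(\sqrt2\mu+\delta)\xi A\le R\xi A$, which completes (9).

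For convexity, write $\varphi$ as the maximum of its tangent lines. Each tangent line $l$ is positive on $[0,1]$ and satisfies $|l'|\le\frac\delta{1-\delta}\,l\le\frac{\kappa^2}{15}\,l$ there. It suffices to show that the $C^1$ function $N^\mu l(\theta)$ is convex on every line. For lines through $0$, this follows from homogeneity.

On any other line, the squared singular values are the roots of a quadratic with polynomial coefficients. So $N$ is $C^2$ outside a finite set. Outside that set $\ddot N\ge0$, and Lemma 1(3) gives $\ddot N/N+(\dot N/N)^2\ge\kappa\zeta^2$. Since $\min\{1,\mu-1\}\ge\kappa$,
$$\frac{(N^\mu)^{\cdot\cdot}}{N^\mu}=\mu\Big[\frac{\ddot N}N+(\mu-1)\frac{\dot N^2}{N^2}\Big]\ge\mu\kappa^2\zeta^2 .$$
Therefore
$$\frac{(N^\mu l(\theta))^{\cdot\cdot}}{N^\mu l(\theta)}\ge\mu\kappa^2\zeta^2-\frac{\kappa^2}{15}\big(2\mu\zeta\xi+6\xi^2\big)\ge\mu\kappa^2\zeta^2\Big(1-\frac{2\sqrt2+12}{15}\Big)\ge0 .$$
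The first derivative is continuous, so it is nondecreasing along the whole line. ∎

Call $(Z_1,\dots,Z_I)$ a *chain* if $Z_1\in\mathbb R^{m\times2}$, $Z_I\in\mathbb R^{n\times2}$, and the other $Z_i$ are symmetric $2\times2$ matrices. Its *product* is $Y=Z_1\cdots Z_{I-1}Z_I^T$.

**Lemma 4.** For every chain and every $\ell$, $\ \Omega_g(Y)\le\frac1I\sum_iG_\ell(Z_i)$.

*Proof.* We may assume that all $Z_i\ne0$. Put
$$b_i=b_\ell(Z_i),\quad \bar b=\prod_ib_i^{1/I},\quad \hat b=\Big(\frac1I\sum_ib_i^2\Big)^{1/2},\quad \Delta=\max_{i<I}|\theta(Z_i)-\theta(Z_{i+1})|.$$

The derivative of $s\mapsto\log a(\sqrt s)$ at $s=b^2$ is $-|a'(b)|/(2ba(b))$. By Lemma 2, $|a'|$ is nonincreasing and $ba(b)$ is nondecreasing. So this function is convex, and $\prod_ia(b_i)^{1/I}\ge a(\hat b)$. The AM–GM inequality and Lemma 1(2) give
$$\frac1I\sum_ia(b_i)\|Z_i\|_{S_\alpha}^\alpha\ge a(\hat b)\sum_j\sigma_j(Y)^{\alpha/I}.\tag{10}$$

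Next let $C_i=Z_i^TZ_i/|Z_i|^2$. Then $|C_i|\le1$, and the diagonal of $C_i$ is $(\theta(Z_i),1-\theta(Z_i))$. For an index $i$ attaining $\Delta$,
$$\frac{|Z_iZ_{i+1}^T|^2}{|Z_i|^2|Z_{i+1}|^2}=\langle C_i,C_{i+1}\rangle\le1-\tfrac12|C_i-C_{i+1}|^2\le1-\Delta^2 .$$
Because the inner factors are symmetric, $Z_iZ_{i+1}^T$ occurs in the product $Y$. Thus $|Y|\le e^{-\Delta^2/2}\prod_i|Z_i|$.

The numbers $\log b_i$ lie in an interval of length at most $\delta I\Delta\le\Delta$. Hoeffding's lemma states that $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2\Delta^2/8}$ for a random variable $V$ with values in such an interval. With $s=2$ it gives $\hat b\le e^{\Delta^2/4}\,\bar b$. Using AM–GM and $c\ge2$, we obtain
$$\frac1I\sum_ib_i|Z_i|^\beta\ge\bar b\prod_i|Z_i|^c\ge\hat b\,|Y|^c\ge\hat b\sum_j\sigma_j(Y)^{\beta/I}.\tag{11}$$
Add (10) and (11), and apply (6) to each $r=\sigma_j(Y)^{1/I}$. ∎

We now merge distant values of $\ell$. Let $L=3^IR^2$, and let $k$ be the least integer with $\tau^{k-1}>L^{6R}$. Since $R\le8I/\eta^2$, $\log L=O(I/\eta)$, and $1/\log\tau=O(I/\eta^2)$, we have $k=O(I^3\eta^{-5})$.

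For $\nu\in\{1,\dots,k\}$, let $H_\nu$ be the convex envelope of
$$F_\nu=\inf_{\ell\equiv\nu\ (\mathrm{mod}\ k)}G_\ell .$$
The envelope is taken separately on $\mathbb R^{m\times2}$, $\mathbb R^{2\times2}$, and $\mathbb R^{n\times2}$. It is nonnegative and vanishes at $0$.

**Lemma 5.** $H_\nu$ is $C^1$, and $\Omega_g(Y)\le\frac1I\sum_iH_\nu(Z_i)$ for every chain.

*Proof.* We drop the index $\nu$.

*Step 1: smoothness.* By (6), $a(b)\to\infty$ as $b\to0$. So by (8), $F$ is a minimum of finitely many $G_\ell$ near each nonzero point. It is also continuous at $0$, and it is superlinear by (5) and (8). Lemma 1(6) gives, for each $Z$, a convex combination with positive weights such that
$$Z=\sum_tw_tW_t,\qquad H(Z)=\sum_tw_tG_{\ell_t}(W_t).$$
Call the pairs $(\ell_t,W_t)$ the *pieces* of $Z$. The differentiable function $E\mapsto\sum_tw_tG_{\ell_t}(W_t+E)$ dominates the convex function $E\mapsto H(Z+E)$ and equals it at $E=0$. Hence $H$ is differentiable everywhere, and therefore $C^1$. This is the usual argument for convex envelopes (see Griewank and Rabier 1990).

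*Step 2: the pieces are comparable to $Z$.* Let $Z\ne0$, $P=\nabla H(Z)$, and $v_t=G_{\ell_t}(W_t)$. Some $W_t$ is nonzero, so $H(Z)>0$. The affine function $H(Z)+\langle P,\cdot-Z\rangle$ lies below every $G_{\ell_t}$. Averaging over $t$ shows that it touches $G_{\ell_t}$ at $W_t$.

Thus $\nabla G_{\ell_t}(W_t)=P$, and $\langle P,W_t\rangle-v_t$ does not depend on $t$. By (9), this number lies in $[\kappa v_t,\beta v_t]$. So $v_t\le Rv_{t'}$ for all $t,t'$, which gives $H(Z)/R\le v_t\le RH(Z)$. By (9) again,
$$|P||W_t|\ge v_t\ge H(Z)/R,\qquad |P||Z|\le\sum_tw_t|P||W_t|\le RH(Z).$$
We conclude that
$$G_{\ell_t}(W_t)\le RH(Z),\qquad |W_t|\ge|Z|/R^2.\tag{12}$$

*Step 3: the inequality.* Suppose that a chain has $\frac1I\sum_iH(Z_i)<\Omega_g(Y)$. Then $Y\ne0$, so $\rho=\prod_i|Z_i|^{1/I}>0$. Since $\operatorname{rank}Y\le2$ and $\sigma_1(Y)\le\rho^I$, we get $\sum_iH(Z_i)<2I\gamma(\rho)$.

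The ratio $\gamma(r)/r$ is nondecreasing. So the convex function $\gamma(\rho)(|Z|/\rho-1)$ lies below $\gamma(|Z|)$, and hence below $H$. It follows that $\sum_i|Z_i|\le3I\rho$. By AM–GM, any $I-1$ of these norms have product at most $(3I\rho/(I-1))^{I-1}\le3^I\rho^{I-1}$. Thus $|Z_i|\ge3^{-I}\rho$ for all $i$. By (12), every piece $(\ell,W)$ of every $Z_i$ satisfies
$$|W|\ge\rho/L,\qquad G_\ell(W)\le2IR\gamma(\rho)\le L\gamma(\rho).$$

Let $b_*$ be a minimizer in (6) for $r=\rho$, and let $b=b_\ell(W)$. From (8) and Lemma 2,
$$b\,(\rho/L)^\beta\le LR\,b_*\rho^\beta,\qquad a(b)(\rho/L)^\alpha\le2L\,a(b_*)\rho^\alpha .$$
The first inequality gives $b/b_*\le L^{\beta+2}\le L^{3R}$. The second gives $a(b)/a(b_*)\le L^3$. If $b<b_*$, then (6) gives $a(b)/a(b_*)\ge(b_*/b)^{1/R}$, so $b_*/b\le L^{3R}$.

Thus the values $b$ of any two pieces differ by a factor of at most $L^{6R}$. Distinct indices in one residue class would give a factor of at least $\tau^{k-1}>L^{6R}$. So all pieces of all the $Z_i$ share one index $\ell$. The convexity of $G_\ell$ now gives $H(Z_i)\ge G_\ell(Z_i)$ for every $i$, which contradicts Lemma 4. ∎

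*Completion of the proof.* Take $kd$ chains $(Z_i^{\nu j})_{i\le I}$, indexed by $\nu\le k$ and $j\le d$, with products $Y^{\nu j}$. Form $X_1$ by placing the $Z_1^{\nu j}$ side by side, and form $X_I^T$ from the $Z_I^{\nu j}$ in the same way. For $1<i<I$, let $X_i$ be block diagonal with blocks $Z_i^{\nu j}$. Define
$$\Omega_i(X_i)=\frac1I\sum_{\nu,j}H_\nu(Z_i^{\nu j}).$$
These functions are nonnegative, convex, and $C^1$, and they vanish at $0$. Since $X_1\cdots X_I=\sum_{\nu,j}Y^{\nu j}$, Lemmas 1(1) and 5 give (4).

For equality, let $X=\sum_{j\le d}\sigma_ju_jv_j^T$ be an SVD. For each $\sigma_j>0$, put $r=\sigma_j^{1/I}$ and take a minimizer $b$ in (6). Write $b=\tau^\ell(1+\delta\theta)$ with $\theta\in[0,1]$, and let $e=(\sqrt\theta,\sqrt{1-\theta})^T$. In the block $(\nu,j)$ with $\nu\equiv\ell\pmod k$, use the chain
$$Z_1=r\,u_je^T,\qquad Z_2=\dots=Z_{I-1}=r\,ee^T,\qquad Z_I=r\,v_je^T .$$
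Its product is $\sigma_ju_jv_j^T$, and $H_\nu(Z_i)\le G_\ell(Z_i)=a(b)r^\alpha+br^\beta=g(\sigma_j)$. Set all other blocks to zero. This factorization of $X$ costs at most $\Omega_g(X)$, so it attains equality in (4). ∎

### Proof of Theorem 1(b) and (c)

Suppose that a convex surrogate exists. Let $E$ be the $m\times n$ matrix whose only nonzero entry is $E_{11}=1$. For finite $x\in(0,B]$, take an optimal factorization $X_1\cdots X_I$ of $xE$, and put $\Phi(t)=\sum_i\Omega_i(tX_i)$. This function is convex, with $\Phi(0)=0$ and $\Phi(1)=g(x)$. For $t\in[0,1]$,
$$g(t^Ix)\le\Phi(t)\le t\,g(x),$$
with equality at $t=1$. Comparing left derivatives there gives $Ixg'(x)\ge g(x)$. This proves (b).

If the surrogate is also smooth, then $\Phi\ge0$ forces $\Phi'(0)=0$. The function $\Phi'$ is continuous and nondecreasing, and its integral over $[0,1]$ is $g(x)>0$. So $Ixg'(x)\ge\Phi'(1)>g(x)$ for every $x$. This proves (c). ∎

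### Proof of Theorem 2

Fix $x>0$, and choose preimages $z_0$ of $0$ and $z_1$ of $xE$ at which equality holds. Let $\pi(t)$ be the $(1,1)$ entry of $P((1-t)z_0+tz_1)$. It is a polynomial of degree at most $I$ with $\pi(1)=x$. Every entry of a matrix is bounded by its largest singular value, so
$$g(|\pi(t)|)\le J\big((1-t)z_0+tz_1\big)\le t\,g(x),\qquad 0\le t\le1 .$$
If $g(t)=t^p$, the nonzero polynomial $\pi$ vanishes at $0$ to order at least $1/p$. Hence $I\ge1/p$.

For general $g$ and $0<y<x$, the same inequality gives $|\pi|\le y$ on $[0,g(y)/g(x)]$. Recall that a polynomial of degree at most $I$ that is bounded by $1$ on $[-1,1]$ is bounded by the Chebyshev polynomial $T_I$ on $[1,\infty)$. Therefore
$$\frac xy\le T_I\Big(\frac{2g(x)}{g(y)}-1\Big).$$
Subtract $1=T_I(1)$, divide by $x-y$, and let $y\uparrow x$. Since $T_I'(1)=I^2$, we obtain $1/x\le2I^2g'(x)/g(x)$. ∎

### Proof of Theorem 3

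(a) Let $X=U\operatorname{diag}(\sigma(X))V^T$ be an SVD. Given feasible vectors $s_i$, the factors
$$U\operatorname{diag}(s_1),\ \operatorname{diag}(s_2),\ \dots,\ \operatorname{diag}(s_I)V^T,$$
padded with zeros, have product $X$ and the same cost.

Conversely, let $X=X_1\cdots X_I$. Choose matrices $Q_I,\dots,Q_0$ with $d$ orthonormal columns, so that the range of $Q_I$ contains the row space of $X$ and the range of $Q_{i-1}$ contains that of $X_iQ_i$. With $Y_i=Q_{i-1}^TX_iQ_i$, we have $X=Q_0Y_1\cdots Y_IQ_I^T$ and $\sigma(Y_i)\le\sigma(X_i)$.

Suppose first that all $Y_i$ are invertible. Start from the exceptional index $i_0$ (any index if there is none), and set $s_{i_0}=\sigma(Y_{i_0})$. Attach the other factors one at a time, on the left or on the right. By Lemma 1(5), attaching $Y_i$ multiplies the singular values entrywise by a vector $s_i$ whose logarithm is a convex combination of permutations of $\log\sigma(Y_i)$. Thus
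$$s_1\odot\cdots\odot s_I=\sigma(Y_1\cdots Y_I),\qquad h_i(s_i)\le h_i(\sigma(Y_i)),\qquad \max_js_{ij}\le\sigma_1(Y_i).$$
For singular $Y_i$, approximate by invertible matrices and pass to a convergent subsequence of the $s_i$. Since $h_i(\sigma(Y_i))\le h_i(\sigma(X_i))$, every factorization yields feasible vectors of no greater cost.

(b) A convex function $h$ that is invariant under sign changes is nondecreasing on $\mathbb R_+^d$. Consequently $h(e^{t_1},\dots,e^{t_d})$ is convex.

If $\psi$ is convex, part (a) therefore applies to $h_i=\psi/I$. For feasible $s_i$, convexity and AM–GM give
$$\frac1I\sum_i\psi(s_i)\ge\psi\Big(\frac1I\sum_is_i\Big)\ge\psi\big(\sigma(X)^{1/I}\big)=\phi(\sigma(X)),$$
with equality at $s_i=\sigma(X)^{1/I}$. Lemma 1(4) transfers convexity and smoothness to $\psi\circ\sigma$.

Conversely, take an invariant convex surrogate. Its widths are at least $d$, since it represents matrices of rank $d$. Let $h_i(s)$ be the value of $\Omega_i$ at $\operatorname{diag}(s)$ padded with zeros. Then $\Omega_i\ge h_i\circ\sigma$, with equality in rank at most $d$. By (a) and monotonicity,
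$$\psi(t)=\min\Big\{\sum_ih_i(s_i):\ s_i\ge0,\ \ \prod_is_{ij}^{1/I}\ge|t_j|\text{ for all }j\Big\}.\tag{13}$$
The geometric mean is concave, so the constraints are jointly convex in $(t,s)$. Hence $\psi$ is convex.

Suppose that the $h_i$ are also smooth, and fix $t$. By monotonicity, some minimizer in (13) meets the constraints with equality and has $s_{ij}=0$ whenever $t_j=0$. Write it as $s_{ij}=v_{ij}|t_j|$ with $v_{ij}>0$ and $\prod_iv_{ij}=1$. The smooth function $t'\mapsto\sum_ih_i(v_i\odot t')$ dominates $\psi$ and equals it at $t$. So the convex function $\psi$ is differentiable everywhere, and hence smooth.

(c) For a surrogate on $\mathcal D_B$, formula (13) holds whenever $\max_j|t_j|^I\le B$. This gives necessity. For sufficiency, continue $g(t^I)$ linearly beyond $B^{1/I}$ with its left slope there, and apply (b). ∎

*Remark (widening is needed).* Consider any convex surrogate with $d=1$ and all widths equal to one. A factorization of $xE$ with $x>0$ consists of $I$ scalars, and each $\Omega_i$ is convex and nondecreasing along rays from $0$. For each sign pattern, the argument for (13) shows that the least cost is convex in $x^{1/I}$. So $g(t^I)$ is a minimum of finitely many convex functions, and it cannot be strictly concave on an interval. For the log penalty this forces $I\ge1+u$, with or without invariance.

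### Proof of Corollary 1

Apply Theorem 1(a) with $m=n=d=1$. Arrange $d$ copies of this surrogate block diagonally, and weight the $j$th copy by $w_j$. The resulting $I$ factors have a product of the form $\operatorname{diag}(x)$ and, by (4), cost at least $\sum_jw_jg(|x_j|)$.

Add outer factors $U$ and $V^T$, each with penalty $0$ if its largest singular value is at most $1$, and $\infty$ otherwise. At finite cost, the $j$th singular value of $X=U\operatorname{diag}(x)V^T$ is at most the $j$th largest of $|x_1|,\dots,|x_d|$. Since the weights are nondecreasing, the rearrangement inequality shows that the cost is at least $\sum_jw_jg(\sigma_j(X))$. For $X\in\mathcal D_B$, the SVD attains this value. ∎

### Proof of Theorem 4

By (4), the objective of (2) is at least the objective of (1) at $X_1\cdots X_I$. An optimal factorization of a solution in $\mathcal D_B$ attains the optimal value of (1), so it solves (2) and the values agree. The first inequality then shows that the product of the factors of any solution of (2) is optimal for (1). ∎
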